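# The Price of Unsynchronized Clocks: Critical Learning Rates for Decentralized Q-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unsynchronized decentralized Q-learning reaches equilibrium with high probability in weakly acyclic stochastic games with communicating state dynamics. It requires long exploration phases whose lengths differ by at most a factor $R$, and small constant learning rates. The existing proof needs learning rates exponentially small in $R$. We determine how small they must be, in the worst case over schedules of phases. With fixed inertia, order $1/R$ always suffices, and a three-player game with two actions per player requires it. More generally, for every rational $\beta\in(0,1]$ we construct a game whose critical learning rate is $\Theta(R^{-\beta})$. In teams, order $1/\log R$ suffices, and a three-player team requires it. Setting the inertia to $1-1/R$ extends the logarithmic guarantee to all of these weakly acyclic games, and no common choice of inertia improves on it. The lower bounds hold in repeated games where all players use the same parameters, with tolerance $1/2$ and any sufficiently small experimentation probability.

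## 1. Introduction

In multi-agent reinforcement learning, a player's feedback depends on policies that the other players keep changing. Decentralized Q-learning [2] handles this by freezing all policies during long, common exploration phases. Yongacoglu, Arslan and Yüksel [12] removed the common schedule. In their algorithm, each player chooses its own phase lengths in an interval $[T,RT]$, learns with a constant learning rate, and revises its policy with inertia. They prove that in a weakly acyclic game, play is eventually at equilibrium with probability at least $1-\epsilon$, provided the learning rates are below a threshold and $T$ is large.

The ratio $R$ measures how little coordination is assumed, so it matters how the threshold depends on it. The threshold is written $\bar\alpha_\epsilon$ in [12], but the value produced by the proof is exponentially small in $R$. If this dependence could be removed, players could choose their learning rates without knowing how different their clocks are.

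**Contributions.** We show that the dependence cannot be removed, and we find its order. Let $\alpha^*(R)$ be the best possible threshold. Under the assumptions of [12], the results are as follows.

| Games | Inertia | Guarantee | Matching example |
|---|---|---|---|
| Weakly acyclic | fixed | $\alpha^*=\Omega(1/R)$ | a $2\times2\times2$ game |
| Teams | fixed | $\alpha^*=\Omega(1/\log R)$ | a $2\times2\times3$ team |
| Weakly acyclic | $1-1/R$ | $\alpha^*=\Omega(1/\log R)$ | the same team, for any common inertia |

These are not the only orders that occur. With fixed inertia, every rational $\beta\in(0,1]$ is the exact exponent of some game: $\alpha^*(R)=\Theta(R^{-\beta})$. In that game, a small common learning rate above the critical order lets a periodic schedule keep play away from equilibrium in the long run, even if play starts at equilibrium. Below the critical order, reaching equilibrium can take $T\exp(\Omega(R^\beta))$ stages, which matches our upper bound.

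All examples are repeated games with identical parameters across players, tolerance $1/2$, and small experimentation probability.

**Notation.** The letters $\kappa$ and $C$ denote positive constants that may change from line to line. They may depend on the game, on $\epsilon$, and on parameters that are held fixed. They never depend on $R$, $T$, the learning rates or the schedule. Norms are supremum norms.

### 1.1 Organization

Section 2 gives the model and Section 3 discusses earlier work. Section 4 recalls the algorithm and states the theorems. The proofs are outlined in Section 5 and given in Section 6. Section 7 concludes.

## 2. Model

A stochastic game has $N$ players, a finite state set $\mathbb X$, finite action sets $\mathbb A^i$, stage costs $c^i(x,\mathbf a)$, discount factors $\gamma^i\in[0,1)$, and a transition kernel. Each player minimizes its expected discounted cost. It observes only the state, its own action and its own realized cost.

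A *team* is a game in which all players have the same cost and discount factor. By a *repeated game* we mean a game with one state and all $\gamma^i=0$. In a repeated game we identify policies with actions.

### 2.1 Weakly Acyclic Games

Let $\Pi^i$ be the set of maps $\mathbb X\to\mathbb A^i$, and let $\boldsymbol\Pi=\prod_i\Pi^i$. Let $\mathrm{BR}^i(\boldsymbol\pi^{-i})\subseteq\Pi^i$ be the set of policies that are optimal against $\boldsymbol\pi^{-i}$ from every initial state.

Player $i$ is *satisfied* at $\boldsymbol\pi$ if $\pi^i\in\mathrm{BR}^i(\boldsymbol\pi^{-i})$. The set $\mathrm{Eq}\subseteq\boldsymbol\Pi$ of equilibria consists of the joint policies at which every player is satisfied. A *move* replaces the policy of one unsatisfied player by a best response.

**Definition 1.** A game is *weakly acyclic* if there is an integer $L\ge1$ such that from every $\boldsymbol\pi\in\boldsymbol\Pi$, some sequence of at most $L$ moves leads to $\mathrm{Eq}$.

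### 2.2 Q-Functions

Against a stationary joint policy $\boldsymbol\pi^{-i}$, player $i$ faces a Markov decision problem. We write $Q^{*i}_{\boldsymbol\pi^{-i}}$ for its optimal Q-function. The best responses are the policies that are greedy for this function. Let $\bar\delta$ be the smallest nonzero value of
$$|Q^{*i}_{\boldsymbol\pi^{-i}}(x,a)-Q^{*i}_{\boldsymbol\pi^{-i}}(x,a')|$$
over all $i,x,a,a'$ and $\boldsymbol\pi\in\boldsymbol\Pi$. We exclude the trivial games in which all these differences vanish.

## 3. Related Work

### 3.1 Learning with Exploration Phases

Exploration phases originate in the regret testing of Foster and Young [6] and were adapted to stochastic games in [2]. Marden et al. [9] suggested that inertia could replace synchronization, and [12] made this rigorous. Gao et al. [7] give finite-sample upper bounds for the synchronized algorithm. We know of no earlier lower bound on the dependence on $R$ for the unsynchronized one.

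The analysis in [12] uses the moment bound of Beck and Srikant [3] for constant learning rates. We need an exponential tail instead. Such tails are known for uniformly ergodic chains [8]. Our chains may be periodic, so we include a short proof based on the noise decomposition of Tsitsiklis [11].

### 3.2 Mistakes and Revision Schedules

Comparing the probabilities of rare entries and exits is the method of stochastic stability [13]. The outcome is known to depend on the revision process [1].

The closest quantitative result is due to Ferraioli and Penna [5]. They study games solvable by iterated elimination of never-best responses, under schedules that activate every player within $R$ steps. They show that a mistake probability of order $1/R$ suffices, up to factors depending on the game and on the number of simultaneous updates. They also give a negative example with about $\log_2R$ players and a response rule chosen for the purpose.

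Since Q-learning errs with probability exponentially small in $1/\alpha$, their threshold corresponds to our logarithmic regime. Our union bound over mistakes follows theirs. Theorem 3 shows that this regime is already forced in one fixed three-player team, by the mistakes that Q-learning itself makes. Theorem 2 shows that weakly acyclic games can be far more fragile: mistakes of probability $\exp(-\Theta(R^\beta))$ can keep play away from equilibrium.

### 3.3 Fractional Growth Rates

The idea of obtaining fractional exponents from nested blocks of letters comes from weighted automata. Simon [10] constructed min-plus automata with growth $n^{1/k}$, and Colcombet, Daviaud and Zuleger [4] obtained rational exponents for max-plus automata. We use no result from that theory. Our construction has to meet two further constraints: a best response cannot depend on the player's own policy, and inertia allows any revision to be skipped.

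## 4. The Algorithm and Its Critical Learning Rate

Let $R\ge2$ and $T\ge1$ be integers. A *$(T,R)$-schedule* gives each player $i$ deterministic integer phase lengths $T^i_0,T^i_1,\ldots\in[T,RT]$. Player $i$ *revises* at the times $T^i_0+\dots+T^i_k$, for $k\ge0$. Its baseline policy at stage $t$ is $\phi^i_t\in\Pi^i$, and $\boldsymbol\phi_t$ is the joint baseline.

**Algorithm 1** (from [12]). Player $i$ has a learning rate $\alpha^i$, an experimentation probability $\rho^i$ and an inertia $\lambda^i$, all in $(0,1)$, and a tolerance $\delta^i>0$.

1. At stage $t$, play $\phi^i_t(x_t)$ with probability $1-\rho^i$. Otherwise experiment with a uniformly random action.
2. Update only the visited entry of the estimate:
$$\widehat Q^i_{t+1}(x_t,a^i_t)=(1-\alpha^i)\widehat Q^i_t(x_t,a^i_t)+\alpha^i\Big[c^i(x_t,\mathbf a_t)+\gamma^i\min_a\widehat Q^i_t(x_{t+1},a)\Big].$$
3. At a revision time $t$, before stage $t$ is played, form the *greedy set* of all $\pi^i\in\Pi^i$ with $\widehat Q^i_t(x,\pi^i(x))\le\min_a\widehat Q^i_t(x,a)+\delta^i$ for every $x$. Keep the baseline if it belongs to this set. If it does not, keep it with probability $\lambda^i$, and otherwise replace it by a uniform draw from the greedy set.

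### 4.1 Assumptions

We use the assumptions of [12].

**Assumption 1.** Every state can be reached from every state with positive probability under some finite sequence of joint actions.

Write $\hat{\boldsymbol\pi}$ for the behaviour policy obtained from $\boldsymbol\pi$ by experimentation, and put $\xi=\frac14\min_i\min\{\delta^i,\bar\delta-\delta^i\}$.

**Assumption 2.** Each $\delta^i$ lies in $(0,\bar\delta)$. The $\rho^i$ are small enough that $\|Q^{*i}_{\boldsymbol\pi^{-i}}-Q^{*i}_{\hat{\boldsymbol\pi}^{-i}}\|<\xi$ for all $i$ and $\boldsymbol\pi\in\boldsymbol\Pi$.

**Assumption 3.** Each revision of player $i$ is supplied with a *coin*, showing "stay" with probability $\lambda^i$ and "go" otherwise, and with a uniform *draw* from each nonempty subset of $\Pi^i$. The coins, the draws, and the noise variables driving experimentation and transitions are mutually independent.

Fix $M\ge\max_i\|c^i\|/(1-\gamma^i)$. An *initial condition* consists of a state, a joint baseline, and estimates of norm at most $M$. The update rule preserves this bound.

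### 4.2 Theorem Statements

Fix $\epsilon\in(0,1/2)$.

**Definition 2.** The *critical learning rate* $\alpha^*(R)$ is the supremum of all $\bar\alpha\le1$ with the following property. Whenever $\max_i\alpha^i<\bar\alpha$, for all sufficiently large $T$, every $(T,R)$-schedule and every initial condition,
$$\liminf_{t\to\infty}\Pr(\boldsymbol\phi_t\in\mathrm{Eq})\ge1-\epsilon.$$

The main theorem of [12] gives $\alpha^*(R)>0$ in weakly acyclic games. Our positive results also control the phase length and the convergence time.

**Definition 3.** Algorithm 1 *succeeds at scale $g(R)$* if there are $\kappa,C>0$ such that, for every $R\ge2$, the conditions
$$\max_i\alpha^i\le\frac{\kappa}{g(R)},\qquad T\ge\frac{C}{\min_i\alpha^i},\qquad t\ge Te^{Cg(R)}$$
imply $\Pr(\boldsymbol\phi_t\in\mathrm{Eq})\ge1-\epsilon$ for every $(T,R)$-schedule and every initial condition.

Success at scale $g(R)$ implies $\alpha^*(R)=\Omega(1/g(R))$.

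**Theorem 1.** *Let the game be weakly acyclic, and let Assumptions 1–3 hold. Algorithm 1 succeeds*

*(a) at scale $R$, for any fixed inertia parameters;*

*(b) at scale $\log R$, for any fixed inertia parameters, if $N=2$ or if the game has no cycle of moves (in particular, if it is a team);*

*(c) at scale $\log R$, if $\lambda^i=1-1/R$ for all $i$.*

**Theorem 2.** *For every rational $\beta=p/q\in(0,1]$ there is a weakly acyclic repeated game $\mathcal G_\beta$ with at most $3q$ players and at most four actions per player. It has a unique deterministic equilibrium, which is strict. The game $\mathcal G_1$ has three players with two actions each.*

*Let all players use $\delta=1/2$, the same sufficiently small $\rho$, and the same fixed $\lambda\in(0,1)$.*

*(a) Algorithm 1 succeeds at scale $R^\beta$.*

*(b) There are $\kappa,C,\alpha_0,R_0>0$ such that, for every $R\ge R_0$, every common learning rate $\alpha\le\alpha_0$ and every $T\ge C/\alpha$, some $(T,R)$-schedule has the following properties.*

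- *If $\alpha\ge CR^{-\beta}$, then $\limsup_t\Pr(\boldsymbol\phi_t\in\mathrm{Eq})\le\epsilon$ from every initial condition.*
- *If $\alpha\le CR^{-\beta}$, then from some initial baseline, the probability of visiting $\mathrm{Eq}$ by time $Te^{\kappa R^\beta}$ is at most $\epsilon$.*

*In particular, $\alpha^*(R)=\Theta(R^{-\beta})$.*

By Theorem 1(b), polynomial decay is impossible with two players, so $\mathcal G_1$ has as few players as possible.

**Theorem 3.** *There is a repeated three-player team with the following property. Let all players use $\delta=1/2$ and the same sufficiently small $\rho$. There are $C,\alpha_0,R_0>0$ such that, for every common inertia $\lambda\in(0,1)$, every $R\ge R_0$, every common learning rate $\alpha\in[C/\log R,\alpha_0]$ and every $T\ge C/\alpha$, some $(T,R)$-schedule gives*
$$\limsup_{\tau\to\infty}\frac1\tau\sum_{t<\tau}\Pr(\boldsymbol\phi_t\in\mathrm{Eq})\le\epsilon$$
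*from every initial condition.*

The constants in Theorem 3 do not depend on $\lambda$. Hence $\alpha^*(R)=O(1/\log R)$ in this team, however the common inertia is chosen as a function of $R$.

## 5. Proof Overview

An unsatisfied player stays put at a revision only with probability $\lambda^i$. A satisfied player stays put unless its estimates are wrong, which has probability exponentially small in $1/\alpha$. We therefore price a route to equilibrium by counting only the revisions of unsatisfied players. If a route of price $\Gamma$ always exists, then with fixed inertia it suffices to take $1/\alpha$ of order $\Gamma+\log R$.

The game $\mathcal G_1$ shows why the price can be of order $R$. It has a starter $S$, a finisher $F$, and a third player with actions $z$ and $\dagger$. Listing their actions in that order, the game has the cycle of moves
$$(0,0,z)\to(1,0,z)\to(1,0,\dagger)\to(0,0,\dagger)\to(0,0,z).$$
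The only move that leaves this cycle is that of $F$, from $(1,0,z)$ to the equilibrium $(1,1,z)$. If the third player revises $n$ times between the revisions of $S$ and $F$, this exit needs $n$ consecutive coins showing "stay". In the other direction, one mistake by $S$ can send play from the equilibrium back to the cycle. The two probabilities balance when $n$ is of order $1/\alpha$.

For general $\beta$, we replace the third player by a group of players. Along any $n$ revisions this group can avoid $\dagger$ at price $O(n^\beta)$. Along a suitable sequence, it avoids $\dagger$ only with probability $\exp(-\Omega(n^\beta))$.

A team has no cycle of moves, so Theorem 3 uses mistakes to close one. Two fast players drift from an equilibrium to a non-equilibrium where their estimates are more reliable. A slow player then restores equilibrium, and in doing so reverses the direction of the drift.

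## 6. Proofs

### 6.1 Supporting Results on the Estimates

A revision of player $i$ at time $t$ is *accurate* if the greedy set equals $\mathrm{BR}^i(\boldsymbol\phi^{-i}_{t-1})$. In this subsection, each bound holds for any state and any estimates of norm at most $M$ at the start of the frozen period.

**Lemma 1.** *Under Assumptions 1–3 there are $\kappa_1,C_1>0$ such that, if the joint baseline is frozen for at least $C_1/\alpha^i$ stages before a revision of player $i$, that revision is inaccurate with probability at most $C_1e^{-\kappa_1/\alpha^i}$.*

*Proof.* Drop the index $i$. Let $\boldsymbol\pi$ be the baseline, $Q^*=Q^{*i}_{\hat{\boldsymbol\pi}^{-i}}$ and $V^*(x)=\min_aQ^*(x,a)$.

It suffices to show that $\|\widehat Q-Q^*\|\le\xi$ at the revision. In that case, by Assumption 2, each difference of two entries of $\widehat Q$ is within less than $\min\{\delta,\bar\delta-\delta\}$ of the corresponding difference for $Q^{*i}_{\boldsymbol\pi^{-i}}$, which gives accuracy. By conditioning on earlier play, it also suffices to treat a single window length $W_0=O(1/\alpha)$. We start the clock at the beginning of this window.

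Put
$$\zeta_t=c(x_t,\mathbf a_t)+\gamma V^*(x_{t+1})-Q^*(x_t,a_t).$$
At successive visits to a fixed pair $(x,a)$, these variables are independent and centred, and lie in an interval of length $2M$. Let $Z_0=0$, and update the visited entry of $Z_t$ by $Z\leftarrow(1-\alpha)Z+\alpha\zeta_t$. After any number of visits, the squares of the weights sum to at most $\alpha$. Put $\eta=(1-\gamma)\xi/2$. Hoeffding's inequality and a union bound over pairs and visit counts give
$$\Pr\Big(\max_{t\le W_0}\|Z_t\|>\eta\Big)\le2|\mathbb X||\mathbb A|W_0\,e^{-\eta^2/(2M^2\alpha)}.\tag{1}$$

Suppose this event does not occur. The visited entry of $D_t=\widehat Q_t-Q^*-Z_t$ is updated by
$$D\leftarrow(1-\alpha)D+\alpha\gamma\Big(\min_a\widehat Q_t(x_{t+1},a)-V^*(x_{t+1})\Big),$$
and the term in parentheses is at most $\|D_t\|+\eta$ in absolute value. Put $\eta'=\gamma\eta/(1-\gamma)$. If $\|D_t\|\le\eta'+d$ with $d\geq0$, the updated entry is at most $\eta'+(1-\alpha(1-\gamma))d$ in absolute value. So the bound persists, and $d$ shrinks by the factor $1-\alpha(1-\gamma)$ over any block of stages that visits every pair.

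We may start with $d=2M$. After
$$n_0=\Big\lceil\frac{\log(4M/\xi)}{\alpha(1-\gamma)}\Big\rceil$$
such blocks, $\|\widehat Q-Q^*\|\le\eta+\eta'+\xi/2=\xi$.

By Assumption 1 and experimentation, there is an $H$ such that any $H$ consecutive stages visit every pair with conditional probability at least $1/2$. Take $W_0=4n_0H$. The probability that fewer than $n_0$ of the $4n_0$ blocks visit every pair is at most $e^{-n_0/2}$. Adding (1), and absorbing the factor $W_0$ into the exponent, proves the lemma. ∎

The next two lemmas concern repeated games with nonnegative costs, common parameters $\alpha$ and $\rho$, and $\delta=1/2$. Their constants $C$ may depend on $\rho$.

**Lemma 2.** *Fix $\theta\in(0,1)$ and let $\rho$ be sufficiently small. Suppose the baseline is frozen at $\boldsymbol\pi$ for at least $C/\alpha$ stages. For each player $i$ and action $a$, except with probability $2\rho^{4\theta/(5\alpha)}$, the final estimate $\widehat Q^i(a)$ is within $1/16$ of*
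$$(1-f)\,c^i(a,\boldsymbol\pi^{-i})+f\bar c$$
*for some $f\in[0,\theta]$ and some $\bar c\in[\min c^i(a,\cdot),\max c^i(a,\cdot)]$.*

*Proof.* Condition on the actions of player $i$, and suppose that $a$ is played $n$ times. The estimate gives weight $(1-\alpha)^n$ to its initial value. It gives weights $\alpha(1-\alpha)^l$, $0\le l<n$, to the observed costs, the most recent first.

Let $b_l$ indicate that another player experimented at the corresponding stage, and put $f=\sum_l\alpha(1-\alpha)^lb_l$. When $b_l=0$, the observed cost is $c^i(a,\boldsymbol\pi^{-i})$. So the estimate is within $2M(1-\alpha)^n$ of $(1-f)c^i(a,\boldsymbol\pi^{-i})+f\bar c$, for some $\bar c$ in the stated range.

The $b_l$ are independent with means at most $N\rho$. For $s>0$, convexity gives
$$\mathbb E\,e^{sf/\alpha}\le\prod_l\big(1+N\rho(1-\alpha)^l(e^s-1)\big)\le\exp(N\rho e^s/\alpha).$$
Taking $e^s=\theta/(N\rho)$ yields, for small $\rho$,
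$$\Pr(f>\theta)\le(eN\rho/\theta)^{\theta/\alpha}\le\rho^{4\theta/(5\alpha)}.$$

Finally, $n$ is binomial with mean at least $C\rho/(\alpha|\mathbb A^i|)$. For large $C$, the Chernoff bound gives $n\ge\log(32M)/\alpha$ except with probability $\rho^{4\theta/(5\alpha)}$. In that case $2M(1-\alpha)^n\le1/16$. ∎

**Lemma 3.** *Let $K\ge8$. Suppose player $i$ has two actions and costs in $[0,K+1]$. Suppose that at $\boldsymbol\pi$ its other action costs at most $2$, and that some player $j\ne i$ has an action $a^j$ with $c^i(a^j,\boldsymbol\pi^{-j})\ge K$. Let $\rho$ be sufficiently small, and freeze the baseline at $\boldsymbol\pi$ for at least $C/\alpha$ stages. Then, with probability at least*
$$\tfrac12\rho^2\,\rho^{16/(K\alpha)},$$
*the greedy set of player $i$ contains only its other action.*

*Proof.* Let $m=\lceil8/(K\alpha)\rceil$. Apply Lemma 2 with $\theta=1/(2K)$ at the time $m$ stages before the end. For small $\rho$, with probability at least $1/2$, the estimate of $\pi^i$ is at least $-1/16$ and that of the other action is at most $3$.

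At each remaining stage, independently, the joint action is $(a^j,\boldsymbol\pi^{-j})$ with probability at least $(1-\rho)^{N-1}\rho/|\mathbb A^j|\ge\rho^2$. If this happens at all $m$ stages, the estimate of the other action is unchanged, while
$$\widehat Q^i(\pi^i)\ge K(1-e^{-8/K})-\tfrac1{16}\ge4-\tfrac1{16}>3+\delta.$$
The probability of all this is at least $\frac12\rho^{2m}$, which gives the stated bound. ∎

### 6.2 A Supporting Result on Revision Schedules

A *word* is a sequence $E_1E_2\cdots$ of sets of players, called *letters*. An infinite word is *$\nu$-fair* if every player occurs in every $\nu$ consecutive letters.

**Definition 4.** A *plan* along a word is a finite sequence $\boldsymbol\pi_0,\boldsymbol\pi_1,\ldots$ in which each $\boldsymbol\pi_j$ either equals $\boldsymbol\pi_{j-1}$ or results from it by a move of a member of $E_j$. The letter $E_j$ is *charged* if it contains a player who is unsatisfied at $\boldsymbol\pi_{j-1}$. The *price* of the plan is its number of charged letters. A plan is *eager* if some player moves at every charged letter.

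Along a $\nu$-fair word, a plan outside $\mathrm{Eq}$ meets a charged letter within $\nu$ steps. Hence a plan of price at most $\Gamma$ that stops at its first equilibrium has at most $\nu\Gamma$ steps.

**Lemma 4.** *Let $\nu=N(R+1)$, and let $\Gamma,\ell\ge1$ be integers. Suppose that along every $\nu$-fair word and from every joint policy, some plan reaches $\mathrm{Eq}$ with price at most $\Gamma$ and at most $\ell$ moves. Put*
$$p_*=\Big(\prod_i\lambda^i\Big)^{\Gamma}\Big(\min_i\frac{1-\lambda^i}{|\Pi^i|}\Big)^{\ell},\qquad W=\Big\lceil\frac{C_1}{\min_i\alpha^i}\Big\rceil.$$
*If $T\ge NW$, then for every $(T,R)$-schedule, every integer $J\ge1$ and every $t\ge(J\nu\Gamma+1)RT$,*
$$\Pr(\boldsymbol\phi_t\notin\mathrm{Eq})\le(1-p_*)^J+N(J\nu\Gamma+1)\,C_1e^{-\kappa_1/\max_i\alpha^i}.\tag{2}$$
*In particular, if the hypothesis holds for every $R\geq2$ with $\log(R\Gamma/p_*)\le Cg(R)$, then Algorithm 1 succeeds at scale $g(R)$.*

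*Proof.* **Clusters.** List all revisions in order of time, and cut the list wherever two consecutive revisions are at least $W$ stages apart. Call the pieces *clusters*. They play a role similar to the active phases of [12].

A cluster has at most $N$ revisions. Otherwise its first $N+1$ revisions would span fewer than $NW\le T$ stages and would include two by the same player. So each cluster spans fewer than $T$ stages and contains each player at most once. The $k$-th revision of player 1 therefore lies in a cluster of index at least $k$, and the $k$-th cluster ends by time $(k+1)RT$.

Between consecutive revisions of one player, or before its first, every other player revises at most $R+1$ times. Hence the clusters, viewed as sets of players, form a $\nu$-fair word.

**Faults.** Call a revision *clean* if the baseline was constant during the preceding $W$ stages, and *faulty* if it is clean but inaccurate. As in [12], consider the hypothetical estimate obtained by freezing the baseline $W$ stages before the revision and using the same noise. It equals the actual estimate whenever the revision is clean. By Lemma 1, each revision is therefore faulty with probability at most $C_1e^{-\kappa_1/\max_i\alpha^i}$.

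**Blocks.** Let $k\ge J\nu\Gamma$ be the index of the last cluster completed by time $t$. Divide the last $J\nu\Gamma$ completed clusters into $J$ blocks of $\nu\Gamma$ clusters. For each block, fix a plan as in the hypothesis, starting from the baseline just before the block and stopping at its first equilibrium. The plan fits within the block.

Call the block *lucky* if, in every charged cluster of its plan,

- the coin of the planned mover, if there is one, shows "go", and its draw from the true best-response set is the planned policy;
- all other coins show "stay".

Given the history before it, each block is lucky with probability at least $p_*$.

Suppose that some block is lucky, and that no revision in the $J$ blocks or in cluster $k+1$ is faulty. Within each of these clusters, every revision up to and including the first change of policy is clean, and hence accurate. In the lucky block, nobody changes policy in an uncharged cluster. In a charged cluster, exactly the planned move, if any, occurs. So the baseline reaches $\mathrm{Eq}$. All players are then satisfied, and it remains there through cluster $k+1$. Thus $\boldsymbol\phi_t\in\mathrm{Eq}$, and a union bound gives (2).

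For the last assertion take $J=\lceil\log(2/\epsilon)/p_*\rceil$. The first term of (2) is at most $\epsilon/2$, and $(J\nu\Gamma+1)R\le e^{Cg(R)}$. The second term is at most $\epsilon/2$ when $\max_i\alpha^i\le\kappa/g(R)$ with $\kappa$ small. ∎

### 6.3 Proof of Theorem 1

Follow a path of at most $L$ moves to $\mathrm{Eq}$, waiting each time for a letter that contains the next mover. This gives $\ell=L$ and $\Gamma=L\nu$ in Lemma 4. With fixed inertia, $\log(1/p_*)=O(R)$, which proves (a).

If $\lambda^i=1-1/R$, then $(1-1/R)^{R+1}\ge1/8$ gives
$$p_*\ge8^{-N^2L}\big(R\max_i|\Pi^i|\big)^{-L},$$
which proves (c).

For (b), it suffices to bound $\Gamma$ independently of $R$, since we may take $\ell=\Gamma$. If there is no cycle of moves, an eager plan reaches $\mathrm{Eq}$ at price at most $|\boldsymbol\Pi|$. A team has no cycle, because each move strictly lowers the sum over initial states of the common discounted cost.

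If $N=2$, make any move at the first charged letter, and then follow a path of at most $L$ moves. The last mover is always satisfied, so the only unsatisfied player is the next mover. Every charged letter can therefore be used for a move, and the price is at most $L+1$. ∎

### 6.4 Gadgets with Rational Exponents

A *gadget* consists of a finite set $I$ of players, finite action sets $Y^i$, a *home* profile $z\in\prod_iY^i$, and possibly empty sets $B^i(y^{-i})\subseteq Y^i$. Satisfaction, moves, plans and prices are defined as before, with $B^i$ in place of $\mathrm{BR}^i$. Members of a letter who are not in $I$ are ignored.

A word is *simple* if each letter is a single player. The *random run* along a simple word starts at $z$. At the letter $i$, nothing happens if $i$ is satisfied or if an independent coin shows "stay", which has probability $\lambda$. Otherwise $i$ draws uniformly from $B^i(y^{-i})\cup\{\dagger\}$. If it draws $\dagger$, the run *dies*. If not, it adopts the action drawn.

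**Definition 5.** A gadget has *exponent* $\beta\in[0,1]$ if, for each $\lambda\in(0,1)$, there is a $C$ such that:

- **(G1)** along every word of length $n\ge1$, some $n$-step plan from $z$ has price at most $Cn^\beta$;
- **(G2)** for every real $n\ge1$, there is a simple word of length at most $Cn$ along which the random run survives with probability at most $\exp(1-n^\beta)$.

The gadget with no players has exponent $0$. The gadget with one player, one action and $B=\varnothing$ has exponent $1$, since its random run survives $h$ letters with probability $\lambda^h$.

**Lemma 5.** *Let $\mathcal H_1,\mathcal H_2$ be gadgets with disjoint player sets $I_1,I_2$ and exponents $\beta_1>\beta_2$. Adding two players with three actions each, one obtains a gadget with exponent*
$$\beta=\frac{\beta_1}{1+\beta_1-\beta_2}.$$

*Proof.* Add players $u$ and $v$, with actions $\{0,1,2\}$ and home action $0$. Write a profile as $(y^u,y^v,y)$, where $y$ is the profile of the old players and $z$ is their home profile. The new sets are as follows.

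- Player $v$ copies $u$: $B^v=\{y^u\}$.
- Player $u$ has $B^u=\{1\}$ if $y^v=1$, and $B^u=\{0\}$ if $y^v=2$. If $y^v=0$, then $B^u=\{1,2\}$ when $y=z$, and $B^u=\{0,1,2\}$ otherwise.
- A player $i\in I_k$ has its set from $\mathcal H_k$ if $(y^u,y^v)=(k,0)$, and has $\{z^i\}$ otherwise.

Thus $u$ starts one of the two gadgets, and $v$ stops it. After $\mathcal H_1$ is stopped, play can come to rest at $(1,1,z)$. After $\mathcal H_2$ is stopped, play returns to $(0,0,z)$ and must start again.

Given $n\ge1$, put $r=n^{1/(1+\beta_1-\beta_2)}$. Then
$$1\le r\le n,\qquad r^{\beta_1}=n\,r^{\beta_2-1}=n^\beta.\tag{3}$$

*Verification of (G1).* We build the plan in rounds, stopping when the word ends. A round starts at $(0,0,z)$, where only $u$ is unsatisfied. Let $j$ be the next position containing $u$. Let $j'>j$ be the next position containing $v$, with $j'=n+1$ if there is none. Put $d=j'-j$. Choose $k=1$ if $d\le r$, and $k=2$ otherwise.

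At position $j$, player $u$ moves to $k$. Strictly between $j$ and $j'$, follow the plan given by (G1) for $\mathcal H_k$. During this stretch, $u$ and the players of the other gadget are satisfied, and $v$ does not occur. So the stretch has price at most $Cd^{\beta_k}$. At position $j'$, player $v$ moves to $k$. Then continue eagerly.

If $k=1$, both new players are now satisfied. The old players return home in at most $|I_1|$ moves, and no later letter is charged. This happens at most once and contributes $O(r^{\beta_1})$ to the price.

If $k=2$, the pair $(y^u,y^v)$ passes through $(2,2)\to(0,2)\to(0,0)$ while the old players return home. At $(0,0)$, player $u$ is satisfied until they are all home. So the plan reaches $(0,0,z)$ after at most $|I_2|+2$ further charges, and the next round begins. Since $d>r$, the price of this round is $O(d^{\beta_2})=O(d\,r^{\beta_2-1})$.

The values of $d$ over all rounds sum to at most $n$. By (3), the total price is $O(n^\beta)$.

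*Verification of (G2).* Let $w_k$ be the word given by (G2) for $\mathcal H_k$ with parameter $r$. Let $s_k\le\exp(1-r^{\beta_k})$ be its survival probability. Write $[i]$ for a *burst* of $h$ copies of the letter $i$, and put
$$w=[u]\;w_1w_2\;[v]\,[u]\,[v]\prod_{i\in I_1\cup I_2}[i].$$
A burst *fails* if all its coins show "stay". Choose $h=O(r)$ so that the probability $\psi$ that some burst in $w$ fails is at most $\frac15e^{-r}$. By (3), $\psi\le\frac15e^{-n^\beta}$.

Unless the first burst fails, $u$ draws uniformly from $\{1,2,\dagger\}$. If it draws $k$, then along $w_1w_2$ the players in $I_k$ perform the random run of $\mathcal H_k$ along $w_k$, and the other old players stay home. So the probability of drawing $k$ and surviving $w_1w_2$ is at most $s_k/3$. If $k=2$, no burst fails, and the run survives $w$, then it ends at $(0,0,z)$.

Hence the probability $\sigma_m$ of surviving $m$ repetitions of $w$ satisfies
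$$\sigma_m\le\psi+\frac{s_1}3+\frac{s_2}3\,\sigma_{m-1},\qquad\sigma_0=1.$$
Take $m=\lceil n/r\rceil$. Since $s_2/3\le\min\{1/3,\,e^{-r^{\beta_2}}\}$, (3) gives
$$\sigma_m\le\frac32\psi+\frac{s_1}2+e^{-mr^{\beta_2}}\le\Big(\frac3{10}+\frac e2+1\Big)e^{-n^\beta}\le e^{1-n^\beta}.$$
The repeated word has length $O(mr)=O(n)$. ∎

**Lemma 6.** *Every rational $p/q\in(0,1]$ is the exponent of a gadget with at most $3q-2$ players and at most three actions per player.*

*Proof.* We use induction on $q$. If $p=q$, take the one-player gadget. If $p/q\le1/2$, apply Lemma 5 with $(\beta_1,\beta_2)=(p/(q-p),\,0)$. If $1/2<p/q<1$, apply it with $(\beta_1,\beta_2)=(1,\,(2p-q)/p)$. In both cases the resulting exponent is $p/q$, and at most three players are added to a gadget whose exponent has a smaller denominator. ∎

### 6.5 Proof of Theorem 2

**The game.** Take the gadget of exponent $\beta$ from Lemma 6. Give each $i\in I$ the action set $Y^i\cup\{\dagger\}$, and add players $S$ and $F$ with actions $\{0,1\}$. Write a profile as $(a^S,a^F,y)$. Call $y$ *dead* if some coordinate is $\dagger$, and *live* otherwise. Define preferred actions as follows.

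- $S$ prefers $0$ if $y$ is dead, $1$ if $y=z$, and both actions otherwise.
- $F$ prefers $1$ if $a^S=1$ and $y$ is live, and $0$ otherwise.
- If $(a^S,a^F)\ne(1,0)$, a player $i\in I$ prefers $z^i$.
- If $(a^S,a^F)=(1,0)$, a player $i\in I$ prefers all its actions when another player uses $\dagger$. Otherwise it prefers those in $B^i(y^{-i})\cup\{\dagger\}$.

A preferred action costs $0$ and any other action costs $1$. In addition, $S$ pays $320$ whenever $a^F=0$. This term does not depend on the action of $S$, so the best responses are exactly the preferred actions, and $\bar\delta=1$. Assumptions 1 and 2 hold for $\delta=1/2$ and small $\rho$. The profile $(1,1,z)$ is a strict equilibrium.

**Proof of (a).** Fix a $\nu$-fair word. We first treat two kinds of starting profile.

(A) At $(1,1,y)$ with $y$ live, $S$ and $F$ are satisfied. An eager plan brings the other players home at price at most $|I|$.

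(B) From $(1,0,z)$, follow the plan given by (G1) until just before the next letter containing $F$. Player $S$ remains satisfied, so this has price $O(\nu^\beta)$. Then let $F$ move, which leads to case (A).

From any other profile, use an eager plan in which a gadget player chooses $\dagger$ whenever it moves while $(a^S,a^F)=(1,0)$. There are four cases.

- If $a^S=0$, gadget players can only move home, $F$ can only move to $0$, and $S$ is unsatisfied exactly when $y=z$. Within $|I|+2$ moves we reach (A) or (B).
- At $(1,0,y)$ with $y$ dead, only $S$ is unsatisfied, and its move gives $a^S=0$.
- At $(1,0,y)$ with $y$ live, $F$ is unsatisfied and $S$ is satisfied. The next move leads to (A) or to the preceding case.
- At $(1,1,y)$ with $y$ dead, $S$ and $F$ are unsatisfied, and gadget players can only move home. Within $|I|+1$ moves we reach (A) or one of the first two cases.

So every profile other than $(1,1,z)$ has an unsatisfied player, and from every profile some plan of price $O(R^\beta)$ reaches $(1,1,z)$. The game is therefore weakly acyclic with $\mathrm{Eq}=\{(1,1,z)\}$. Lemma 4 with $\ell=\Gamma=O(R^\beta)$ proves (a).

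**The schedule for (b).** For $n\ge1$, let $w$ be the word given by (G2). Choose a burst length $h=O(n)$ with $|I|\lambda^h\le e^{-n}$, and put
$$\omega=S\;w\prod_{i\in I}[i]\;F.$$
There is a constant $C_2$ with $|\omega|\le C_2n$ for all $n\ge1$. Take
$$n=\min\Big\{\Big(\frac{\log(1/\rho)}\alpha\Big)^{1/\beta},\ \frac R{C_2}\Big\}.\tag{4}$$
By choosing $\alpha_0$ small and $R_0$ large, we may assume that $n$ exceeds any given constant.

Repeat $\omega$ forever, and let the player in position $j$ revise at time $jT$. Every player occurs in $\omega$ and $|\omega|\le R$, so this is a $(T,R)$-schedule. Call each repetition a *period*. The baseline is constant for $T\ge C/\alpha$ stages before each revision. Lemmas 2 and 3 therefore apply conditionally on the history up to the preceding revision.

Every player other than $S$ has costs in $\{0,1\}$ and at most four actions. By Lemma 2 with $\theta=1/8$, all its estimates are within $3/16$ of the baseline costs, except with probability $8\rho^{1/(10\alpha)}$. Such estimates make the revision accurate. By (4), the exceptional probability is at most $8e^{-n^\beta/10}$.

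After the revision of $S$, compare the rest of a period with the *ideal process*, which uses the same coins and draws but the exact best-response sets. The two agree until the first inaccurate revision. Put $\iota=e^{-n^\beta/12}$. For large $n$,
$$8C_2n\,e^{-n^\beta/10}+e^{-n}+e^{1-n^\beta}\le\iota\le\frac{1-\lambda}2.\tag{5}$$
The three terms bound the probabilities of an inaccurate revision by a player other than $S$, of a failure among the final bursts, and of the random run surviving $w$.

**Leaving the trap.** Let
$$\mathcal T=\{(0,0,z)\}\cup\{(1,0,y):y\text{ dead}\}.$$
At every profile in $\mathcal T$, only $S$ is unsatisfied. Suppose a period starts in $\mathcal T$. Whatever $S$ does, one of three cases results.

1. The profile is still in $\mathcal T$. The ideal process does not change it.
2. The profile is $(0,0,y)$ with $y$ dead. Unless a burst fails, the ideal process ends at $(0,0,z)$.
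3. The profile is $(1,0,z)$. The ideal process follows the random run along $w$. If the run dies, the profile enters $\mathcal T$ and stays there for the rest of the period.

By (5), with conditional probability at least $1-\iota$, the period ends in $\mathcal T$ without visiting $\mathrm{Eq}$.

Suppose now that $\alpha\le CR^{-\beta}$. Then (4) gives $n^\beta=\Omega(R^\beta)$. Starting from $(0,0,z)$, the probability of visiting $\mathrm{Eq}$ in the first $\lceil e^{n^\beta/24}\rceil$ periods is at most $2e^{-n^\beta/24}\le\epsilon$. Each period lasts at least $T$ stages. This proves the second assertion of (b).

**Entering the trap.** Suppose instead that $\alpha\ge CR^{-\beta}$, where $C\ge C_2^\beta\log(1/\rho)$. Then $n^\beta=\log(1/\rho)/\alpha$. Apply Lemma 3 at the equilibrium with $i=S$, $j=F$ and $K=320$. The greedy set of $S$ is $\{0\}$ with probability at least
$$\chi=\tfrac12\rho^2e^{-n^\beta/20}.$$

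In any period, after the revision of $S$, consider the event that all remaining revisions are accurate, none of the final bursts fails, and the coin of $F$ shows "go". By (5), its conditional probability is at least $(1-\lambda)/2$. On this event, the end of the period depends as follows on the profile just after the revision of $S$.

- If $(a^S,a^F)=(1,0)$, the period ends in $\mathcal T$ or with $(a^S,a^F)=(1,1)$.
- If $(a^S,a^F)=(1,1)$, it ends at the equilibrium.
- If $a^S=0$, it ends at $(0,0,z)\in\mathcal T$.

Player $S$ always keeps its action with probability at least $\lambda$. At the equilibrium, it switches to $0$ with probability at least $(1-\lambda)\chi$. So from any history, one of the next three periods ends in $\mathcal T$ with probability at least $\kappa\chi$, where $\kappa=\lambda^2(1-\lambda)^4/8$.

Let $p_k$ be the probability that period $k$ starts outside $\mathcal T$. We have shown that
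$$p_{k+3}\le(1-\kappa\chi)p_k+3\iota.$$
Consequently
$$\limsup_t\Pr(\boldsymbol\phi_t\in\mathrm{Eq})\le\frac{3\iota}{\kappa\chi}+\iota=O\big(e^{-n^\beta/30}\big),$$
which is at most $\epsilon$ for large $n$. This proves the first assertion of (b).

Finally, (a) gives $\alpha^*(R)=\Omega(R^{-\beta})$. Applying (b) with $\alpha=CR^{-\beta}$ gives $\alpha^*(R)\le CR^{-\beta}$ for large $R$. ∎

### 6.6 Proof of Theorem 3

**The team.** Players $0,1,2$ choose $s\in\{0,1\}$, $a\in\{0,1\}$ and $b\in\{0,1,*\}$, respectively. With $\bar s=1-s$, the common cost is

| | $b=s$ | $b=\bar s$ | $b=*$ |
|---|---|---|---|
| $a=s$ | $0$ | $200$ | $80000$ |
| $a=\bar s$ | $2$ | $1$ | $200$ |

Here $\bar\delta=1$, and the unique best response of player 2 is always $b=a$. The equilibria are the two profiles $(s,s,s)$. Call the two profiles $(s,\bar s,\bar s)$ *refuges*. At a refuge, players 1 and 2 are satisfied and player 0 is not.

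**The schedule.** Let $n=\lfloor(R-1)/2\rfloor$. Repeat the word $0\,(2\,1)^n$ forever, and let the player in position $j$ revise at time $jT$. This is a $(T,R)$-schedule. As before, Lemmas 2 and 3 apply conditionally at each revision.

Use Lemma 2 with $\theta=1/1600$, and put $\vartheta=6\rho^{1/(2000\alpha)}$. Each of the following holds except with probability $\vartheta$.

- At any baseline, a revision of player 2 is accurate. Its actions $0$ and $1$ have costs in $[0,200]$, so their estimates are within $3/16$ of the baseline costs. The estimate of $*$ exceeds $199$.
- At a refuge, a revision of player 1 is accurate. Its estimate of $\bar s$ is below $52$, and its estimate of $s$ exceeds $199$.

At an equilibrium, Lemma 3 with $i=1$, $j=2$ and $K=80000$ shows that the greedy set of player 1 is $\{\bar s\}$ with probability at least
$$\chi=\tfrac12\rho^2\rho^{1/(5000\alpha)}.$$
Note that $\vartheta/\chi\to0$ as $\alpha\to0$. We may assume $\vartheta\le1/2$.

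**Blocks.** Put $\mu=1-\lambda$. Call a revision *effective* if its coin shows "go". Only effective revisions can change the baseline. The bounds above remain valid after conditioning on coins, because the coins are independent of the experimentation noise.

Call the revisions of players 1 and 2 *fast*. They alternate as $2,1,2,1,\ldots$. Divide them into blocks of $m=2\lceil24/\mu\rceil$, so that $48\le\mu m\le50$.

From the start of a block, the next three effective fast revisions are by players $2,1,2$, in this order, with probability $(1+\lambda)^{-3}\ge1/8$. By Markov's inequality, the third effective fast revision falls outside the block with probability at most $3/(\mu m)\le1/16$. So this pattern occurs within the block with probability at least $1/16$.

Suppose that it does, and that player 0 has no effective revision during the block. With probability at least $1/2$, the first of the three revisions results in $b=a$, which is a refuge or an equilibrium. From an equilibrium, player 1 switches with probability at least $\chi$. Player 2 then follows with probability at least $1/2$, reaching a refuge. Hence, given the past, a block with no effective revision of player 0 visits a refuge with probability at least $\chi/64$.

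**The long-run average.** Put $J=\lceil64\log(3/\epsilon)/\chi\rceil$. For large $t$, let the *window of $t$* run from the start of the last $J$ completed blocks up to time $t$. It contains at most $(J+1)m$ fast revisions. If $\boldsymbol\phi_t$ is not a refuge, at least one of the following occurs in the window.

1. Player 0 has an effective revision.
2. Player 0 has none, and no refuge is visited.
3. A fast revision at a refuge is both effective and inaccurate.

Conditioning on the coins of player 0 shows that the second event has probability at most $(1-\chi/64)^J\le\epsilon/3$. The third has probability at most $(J+1)m\mu\vartheta\le50(J+1)\vartheta$.

At least every other letter is fast. So a given revision of player 0 lies in the window of $t$ for at most $(2(J+1)m+2)T$ values of $t$. Such revisions occur once every $(2n+1)T\ge(R-1)T$ stages, and each is effective with probability $\mu$. The long-run average probability of the first event is therefore at most $102(J+1)/(R-1)$.

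Since no refuge is an equilibrium,
$$\limsup_{\tau\to\infty}\frac1\tau\sum_{t<\tau}\Pr(\boldsymbol\phi_t\in\mathrm{Eq})\le\frac\epsilon3+50(J+1)\vartheta+\frac{102(J+1)}{R-1}.$$
The second term is at most $\epsilon/3$ for $\alpha\le\alpha_0$. If $\alpha\ge\log(1/\rho)/(2500\log R)$, then $J=O(\sqrt R)$, so the third term is at most $\epsilon/3$ for $R\ge R_0$. None of these constants depends on $\lambda$. ∎

## 7. Conclusions

The learning rate in unsynchronized decentralized Q-learning must in general depend on the ratio of the players' phase lengths, even in a three-player team. With fixed inertia, the exponentially small threshold in the proof of [12] can be raised to order $1/R$ and no further. Individual games realize every order $R^{-\beta}$ with $\beta\in(0,1]$ rational. If the players share an inertia parameter chosen with knowledge of $R$, the optimal worst-case order is $1/\log R$.

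These results concern the dependence on $R$ for a fixed game, and we have not optimized the constants. The lower bounds use deterministic periodic schedules and a small experimentation probability. They do not determine the critical learning rate when phase lengths are drawn independently at random.
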